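# Positive reciprocal correlations separate the quasi-potential transition from the edge of chaos

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fixed points of a recurrent network can be studied through the Boltzmann measure whose energy is the squared speed of the dynamics. A replica calculation placed the zero-temperature transition of this measure at the edge of chaos, $g(1+\gamma)=1$, where $g$ is the gain and $\gamma$ is the correlation of reciprocal couplings. We ask whether the measure actually samples the slow states that appear at this edge. We answer rigorously for tanh networks with Gaussian couplings, $-1<\gamma\le1$ and no regularization, taking the large-network limit before the zero-temperature limit. Active states of arbitrarily small speed per neuron exist whenever $g(1+\gamma)>1$. For $\gamma\le0$ the measure becomes active exactly there. For $\gamma>0$ it stays silent until $g^2(1+\gamma)=1$. Between the two lines its activity vanishes as the square root of the temperature, with an explicit amplitude, and its response decreases from a peak at the edge of chaos. For every $\gamma$ in this range the onset of activity is continuous, and we determine its slope.

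## I. Introduction

The quiescent state of a random recurrent network loses stability when the gain reaches $g_c=1/(1+\gamma)$, a line known as the edge of chaos [1,2]. Fixed points and slow points of such networks are commonly located by minimizing the speed [3]. Qiu and Huang [4] turned this minimization into an equilibrium ensemble, with the squared speed as a quasi-potential. Their replica-symmetric solution has two signatures at $g_c$: the activity leaves zero, and the response has a peak.

For $\gamma=0$, Wang and Huang [5] found a replica solution whose free energy equals the annealed one. They also observed that the zero-temperature measure weights each fixed point by its inverse Jacobian determinant. The number of fixed points has been studied in Refs. [6–8], and its mean for correlated couplings in Refs. [9,10]. A mean count does not tell us which states the measure selects in a typical network.

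We ask whether the measure can overlook the states it was designed to find. It can, and we determine when. For $\gamma>0$ the two signatures of Ref. [4] occur at different gains. The response peaks at $g_c$, but activity appears only at $\sqrt{g_c}$. In between, active slow states exist and are outweighed by the neighborhood of the unstable origin. For $\gamma\le0$ we prove that the threshold of Ref. [4] is correct.

The main step is a two-replica estimate for correlated couplings. It holds at small activity for every $g>g_c$ and at every positive temperature. No replica ansatz is assumed.

## II. Model

The dynamics is $\dot x=F(x)=-x+Jy$, where $x\in\mathbb R^N$ and $y_i=\tanh x_i$. The couplings are centered Gaussian, with
$$\mathbb E J_{ij}J_{kl}=\frac{g^2}{N}(\delta_{ik}\delta_{jl}+\gamma\,\delta_{il}\delta_{jk}),\qquad g>0,\quad -1<\gamma\le1 .$$
Removing the diagonal, as in Ref. [4], changes none of the results (Appendix A). We use the quasi-potential $\frac12|F|^2$ without regularization, which is the case solved numerically in Ref. [4]. The partition function and Boltzmann measure are
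$$Z_T(B)=(2\pi T)^{-N/2}\int_B e^{-|F(x)|^2/2T}dx,\qquad Z_T=Z_T(\mathbb R^N),\qquad P_T(B)=\frac{Z_T(B)}{Z_T}.$$
The two observables are the activity and the response,
$$q(x)=\frac{|y|^2}{N},\qquad \chi(x)=-\frac{F(x)\cdot y}{NT}.$$
If an input $I$ is added to $F$, then $\langle\chi\rangle=N^{-1}\sum_i\partial\langle y_i\rangle/\partial I_i$ at $I=0$. This is $T^{-1/2}(r-R)$ in the notation of Ref. [4].

The limit $N\to\infty$ is always taken first. We say that an observable $O$ *lies in* $[o_1,o_2]$ at zero temperature if, for each $\varepsilon>0$ and all sufficiently small $T$,
$$\lim_{N\to\infty}\mathbb E\,P_T\big(O\notin[o_1-\varepsilon,o_2+\varepsilon]\big)=0 .$$
We write $O\rightsquigarrow o$ when $o_1=o_2=o$. Let $[\underline q,\overline q]$ be the smallest such interval for the activity. Finally, set
$$s=g^2(1+\gamma),\qquad g_c=\frac1{1+\gamma},\qquad g_*=\max\{g_c,\sqrt{g_c}\}.$$
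"With high probability" means with probability tending to one as $N\to\infty$. Constants $c,C$ may depend on $\gamma$ and locally uniformly on $g$.

## III. Moment method

A *profile* is a probability measure $\mu$ on $\mathbb R$, with the weak topology, and $\mu[\cdot]$ denotes its average. The profile $\mu_x$ of a state is its empirical measure. For a set $U$ of profiles, $Z_T(U)$ means $Z_T(\mu_x\in U)$. With $y=\tanh x$ and $d=1-y^2$, define
$$q=\mu[y^2],\qquad m=\frac{\mu[xy]}q,\qquad v=\frac{\mu[(x-my)^2]}q,\qquad \tau=\frac Tq .$$
Since $xy\ge y^2+y^4/3$,
$$m-1\ge\frac{\mu[y^4]}{3q}\ge\frac q3. \tag{1}$$
The annealed exponent of a profile is $\Psi_T=H+\mathcal F_T$, where $H$ is the differential entropy and
$$\mathcal F_T=-\frac12\ln 2\pi(T+g^2q)-\frac{m^2}{2(s+\tau)}-\frac{v}{2(g^2+\tau)} . \tag{2}$$
We set $\Psi_T=-\infty$ if $\mu$ has no density or has infinite second moment. Near the origin the relevant function is
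$$\Lambda(\tau)=\frac12-\frac12\ln(g^2+\tau)-\frac1{2(s+\tau)},\qquad \Lambda_0=\Lambda(0).$$
The derivative $\Lambda'$ has the sign of $g^2+\tau-(s+\tau)^2$. Hence $\Lambda$ has a unique maximizer $\tau_*\ge0$. It is $0$ for $g\ge g_c$, while for $g<g_c$
$$\tau_*=\frac1{\chi_*}-s>0,\qquad \chi_*=\frac2{1+\sqrt{1-4\gamma g^2}} .$$

We use the following terms.

- $f_T$ is the largest number such that $Z_T\ge e^{N(f_T-o(1))}$ with high probability, and $f_0=\liminf_{T\to0}f_T$.
- $\mathcal G_T$ consists of the profiles all of whose neighborhoods $U$ satisfy $\limsup_N\mathbb EP_T(\mu_x\in U)>0$. The set $\mathcal G_0$ consists of their limit points as $T\to0$.
- A profile is *slow* if, for each neighborhood $U$ and each $\varepsilon>0$, the probability that some $x$ has $\mu_x\in U$ and $|F(x)|^2\le\varepsilon N$ does not tend to zero.

**Proposition 1.** *The sets $\mathcal G_T$, $T\le1$, lie in one compact set. For $T>0$, every open set containing $\mathcal G_T$ has Boltzmann probability tending to one, and $\Psi_T\ge f_T$ on $\mathcal G_T$. Every $\mu\in\mathcal G_0$ is slow, and $\Psi_0(\mu)\ge f_0$ if $q>0$. Moreover,*
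$$\Psi_T\le\Lambda(\tau)+q-\frac{m^2-1}{4(s+\tau)}\qquad\text{if }4T+8g^2q\le1, \tag{3}$$
$$\Psi_T\le\Lambda(\tau)+\Big(1-\frac1{s+\tau}\Big)q+Cq(m-1)\qquad\text{if }g\ge g_c,\ \tau\le1, \tag{4}$$
$$\Psi_0=\Lambda_0-D+\frac12\ln u-\frac{u-1}{2s}-\frac{\gamma v}{2s}. \tag{5}$$
*Here $u=m^2+v$, and $D$ is the relative entropy of $\mu$ with respect to $\mathcal N(0,\mu[x^2])$.*

In particular, $\underline q$ and $\overline q$ are the extreme values of $q$ on $\mathcal G_0$.

The second tool accounts for the Jacobian. For $\gamma<0$, let $a>0$ be the unique solution of
$$a=|\gamma|g^2\mu[h],\qquad h=\frac d{1+ad}. \tag{6}$$
We call $\mu$ *stable at gain $g$* if $g^2\mu[h^2]<1$.

**Proposition 2.** *We have $f_0\ge\Lambda(\tau_*)$. There is a function $\mathcal L$, upper semicontinuous in $(g,\mu)$, such that $\Psi_0+\mathcal L\ge0$ at every slow profile with $q>0$. For $\gamma<0$ and $q>0$:*

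*(i) If $\mu$ is stable at all gains up to $g$ and $\Psi_0+\mathcal L\ge0$, then $x+ay$ is centered Gaussian and $m\le g/g_c$.*

*(ii) If $g\le g_c$, then $\Psi_0+\mathcal L<0$.*

The third tool is a lower bound for typical couplings. For small $\sigma>0$, let $z$ be a standard Gaussian conditioned on $|z|\le M=\ln(1/\sigma)$. Let $\mu_\sigma$ be the law of the solution $x$ of
$$x+a_\sigma\tanh x=(1+a_\sigma)\sigma z,\qquad a_\sigma=\frac s{1+\sigma^2}-1-\sigma^2 . \tag{7}$$

**Proposition 3.** *Fix $\gamma$ and an upper bound on $g$. Let $\sigma$ be sufficiently small, and suppose $g/g_c\ge1+\sigma^2+\sigma^3$. Then for every $T>0$ and every neighborhood $U$ of $\mu_\sigma$, with high probability*
$$Z_T(U)\ge e^{N(\Psi_T(\mu_\sigma)-o(1))}.$$
*The profile $\mu_\sigma$ has $q=\sigma^2+O(\sigma^4)$ and*
$$\Psi_T(\mu_\sigma)=\Lambda(\tau)+\Big(1-\frac1s\Big)q-c_0q^2+O(q^3+q\tau), \tag{8}$$
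*where $c_0=\dfrac{1+s-3(s-1)^2}{2s^2}+\dfrac{g^{-2}-s^{-2}}3$.*

The three propositions are proved in Appendices A, B and C.

## IV. Results and discussion

### A. The measure becomes active at $g_*$

**Theorem 1.** *Let $-1<\gamma\le1$.*

*(a) If $g\le g_*$, then $\overline q=0$.*

*(b) If $g>g_*$, then $\underline q>0$.*

*(c) As $g\downarrow g_*$, both $\underline q$ and $\overline q$ are asymptotic to*
$$\frac{3}{3+\max(\gamma,0)}\Big(\frac g{g_*}-1\Big).$$

*Proof.* (a) Suppose that $\mu\in\mathcal G_0$ has $q>0$. For $\gamma<0$ this contradicts Proposition 2(ii). For $\gamma\ge0$ we have $s\le1$ and $u>1$, so Eq. (5) gives $\Psi_0<\Lambda_0$. This contradicts $\Psi_0\ge f_0\ge\Lambda_0$.

(b) Now $g>g_c$ and $s>1$. Proposition 3 with a small fixed $\sigma$ gives $f_0>\Lambda_0$. By Eq. (3), $\Psi_T\le\Lambda_0+q$ when $q$ and $T$ are small. Hence $q$ is bounded away from zero on $\mathcal G_T$ as $T\to0$.

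Part (c) is proved in Appendix D. ∎

The location of the threshold has a simple interpretation. For $g>g_c$, the logarithm of the Jacobian determinant at the origin is $\ln g-\frac12+\frac1{2s}$ per neuron [9]. Weak activity reduces the effective gain to $g(1-q)$, which changes this quantity by $-(1-1/s)q$. The measure favors small determinants, so it favors activity only when $s>1$. For $\gamma\le0$ this condition holds throughout $g>g_c$. For $\gamma>0$ it does not.

### B. Slow states appear at the edge of chaos

**Theorem 2.** *(a) Let $g>g_c$. For every sufficiently small $q'>0$ and every $\varepsilon>0$, with high probability there is a state with $|q(x)-q'|<\varepsilon$ and $|F(x)|^2\le\varepsilon N$.*

*(b) Let $\gamma<0$ and $g\le g_c$. For every $q'>0$ there is $\varepsilon>0$ such that, with high probability, no state has $q(x)\ge q'$ and $|F(x)|^2\le\varepsilon N$.*

*Proof.* (a) Choose $\sigma$ with $q(\mu_\sigma)=q'$. By Proposition 3, any neighborhood of $\mu_\sigma$ has weight at least $e^{-CN}$, with $C$ independent of $T\le1$. By Eq. (A2), the states with $|F|^2>RTN$ have smaller total weight once $R$ is large. Now take $T<\varepsilon/R$.

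(b) States with $|F|^2\le N$ have $|x|^2\le CN$ with high probability. The compact set $\{\mu[x^2]\le C,\ q\ge q'\}$ contains no slow profile, by Proposition 2. A finite cover gives the claim. ∎

Thus for $\gamma>0$ and $g_c<g\le g_*$, active states of vanishing speed per neuron exist and the measure does not sample them. The active branch found in this window in Ref. [4] cannot describe equilibrium.

### C. Scaling of activity and response in the silent phase

**Theorem 3.** *(a) If $g<g_c$, then $q/T\rightsquigarrow1/\tau_*$ and $\chi\rightsquigarrow\chi_*$.*

*(b) If $\gamma>0$ and $g_c<g<g_*$, then*
$$\frac q{\sqrt T}\rightsquigarrow\sqrt{\frac{g^2(1+\gamma)^2-1}{2s(1-s)}},\qquad \chi\rightsquigarrow\frac1s .$$

*Proof.* On $\mathcal G_T$, uniformly as $T\to0$, we have $q\to0$ and $\Psi_T\ge\Lambda(\tau_*)-o(1)$. Equation (3) forces $\tau\to\tau_*$ and $m\to1$. This gives the activity in (a).

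In case (b), put $c_1=\frac12(g^{-2}-s^{-2})>0$ and $c_2=1/s-1>0$. Equation (4) gives, on $\mathcal G_T$,
$$\Psi_T\le\Lambda_0-(c_1+o(1))\,T/q-(c_2+o(1))\,q .$$
Proposition 3 with $\sigma^2=\sqrt{c_1T/c_2}$ gives $f_T\ge\Lambda_0-2\sqrt{c_1c_2T}-O(T)$. Together these force $q\sim\sqrt{c_1T/c_2}$, which is the stated amplitude.

For the response, fix $x$ and tilt the law of $J$ by $e^{-|F(x)|^2/2T}$. Then $\chi(x)$ is Gaussian, with mean $m/(s+\tau)$ and variance $s/[N\tau(s+\tau)]$. Requiring a deviation of size $\varepsilon$ therefore lowers the annealed exponent by at least $\varepsilon^2\tau/2$. In both cases the bounds above give $\Psi_T-f_T=o(\tau)$ on $\mathcal G_T$. Markov's inequality on a small neighborhood of $\mathcal G_T$ excludes such deviations, so $\chi\rightsquigarrow1/(s+\tau_*)$. ∎

The response limits also hold for $\langle\chi\rangle$, in probability, because Eq. (A2) bounds $\langle\chi^2\rangle$ at fixed $T$.

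For $\gamma>0$ there are therefore three regimes.

| Gain | Activity as $T\to0$ | Response |
|---|---|---|
| $g<g_c$ | of order $T$ | increases from $1$ to $1+\gamma$ |
| $g_c<g<g_*$ | of order $\sqrt T$ | decreases from $1+\gamma$ to $1$ |
| $g>g_*$ | of order $1$ | not determined here |

Activity appears exactly where the response has returned to its value in the uncoupled network.

## V. Concluding remarks

The quasi-potential measure weights slow states by the volume of their low-speed neighborhoods. With positively correlated couplings, this weighting moves the onset of activity from $g(1+\gamma)=1$ to $g^2(1+\gamma)=1$. The edge of chaos remains visible in the response and in the temperature scaling of the activity.

Our results concern equilibrium and make no claim about the relaxation time of a sampling algorithm. Theorem 2(a) produces approximate fixed points, which are the relevant objects when $N\to\infty$ is taken first. We have not determined the activity far above $g_*$, or its temperature scaling exactly at the two thresholds.

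## Appendix A: First moment

The mean of $(2\pi T)^{-N/2}e^{-|F(x)|^2/2T}$ is the density at $x$ of a centered Gaussian vector with covariance $(T+g^2q)I+\gamma g^2yy^{\mathsf T}/N$. Up to a bounded factor, this density is $e^{N\mathcal F_T(\mu_x)}$.

Put $w=\mu[x^2]/(T+g^2q)$. Since $s\le2g^2$ and $H\le\frac12\ln2\pi e\mu[x^2]$,
$$\Psi_T\le\tfrac12\ln(ew)-w/4\le\tfrac12\ln2 .$$
Thus superlevel sets have bounded second moment. On such sets $H$ is upper semicontinuous, $\mu[xy]$ is continuous, and $\mu[x^2]$ is lower semicontinuous. Also,
$$\mathcal F_T=-\frac12\ln2\pi(T+g^2q)-\frac w2+\frac{\gamma g^2\mu[xy]^2}{2(T+g^2q)(T+sq)} .$$
It follows that $\Psi_T(\mu)$ is jointly upper semicontinuous in $(T,g,\mu)$ wherever $T+q>0$. Sanov's theorem and Varadhan's lemma [11], with reference density $\frac12e^{-|x|}$, give for closed $U$
$$\limsup_N N^{-1}\ln\mathbb EZ_T(U)\le\sup_U\Psi_T. \tag{A1}$$

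The event $\Omega=\{\|J\|\le C_0\}$ has probability at least $1-e^{-N}$ for a suitable $C_0$. On it $|F(x)|\le(1+C_0)|x|$, so $Z_T\ge(1+C_0)^{-N}$. By Eq. (A1) and Markov's inequality, with high probability and for all $R>0$,
$$Z_T(|F|^2>RTN)\le2^{N/2}e^{-RN/4}Z_{2T}\le2^Ne^{-RN/4}e^{o(N)}. \tag{A2}$$
The measure therefore concentrates on $|F|^2\le CTN$, and hence on $|x|^2\le CN$ for $T\le1$. This proves the compactness and concentration statements of Proposition 1, and that profiles in $\mathcal G_0$ are slow. The bounds $\Psi_T\ge f_T$ and $\Psi_0\ge f_0$ follow from Eq. (A1), Markov's inequality and semicontinuity.

Deleting the diagonal of $J$ changes $F$ by $O(\sqrt{\ln N})$, uniformly in $x$. This changes the weights of states with $|F|^2=O(N)$ by a factor $e^{o(N)}$, which affects none of our estimates.

For $a>-1$, change variables to $x+ay$ and use the Gaussian bound on entropy:
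$$H(\mu)\le\tfrac12\ln\big(2\pi eq\,[(m+a)^2+v]\big)-\mu[\ln(1+ad)] . \tag{A3}$$
Equality holds exactly when $x+ay$ is centered Gaussian. Taking $a=0$ and keeping the deficit $D$ gives Eq. (5).

Changing variables to $y$ instead, and using $-\ln d\le x^2$, gives $H\le\frac12\ln2\pi eq+q(m^2+v)$. This implies Eq. (3), because its hypothesis ensures $4q(s+\tau)\le1$ and $4q(g^2+\tau)\le1$.

For Eq. (4), put $S=s+\tau$ and $a=S-1$. When $g\ge g_c$ we have $s\ge g\ge\frac12$, so $S^2\ge g^2+\tau$. Insert
$$\tfrac12\ln[(m+a)^2+v]\le\ln S+\frac{m-1}S+\frac v{2S^2}$$
into Eq. (A3). The result is $\Psi_T\le\Lambda(\tau)-\mu[\ln(1-(1-1/S)y^2)]$. Expanding the logarithm and using Eq. (1) gives Eq. (4). ∎

## Appendix B: The Jacobian determinant

### 1. Definition of $\mathcal L$

Let $\mathsf s_1,\mathsf s_2$ be standard semicircular elements, free from each other and from $d\in L^\infty(\mu)$, and let $\varphi$ be the trace. With $c_\pm=\sqrt{(1\pm\gamma)/2}$, put $\mathsf j=g(c_+\mathsf s_1+ic_-\mathsf s_2)$. Define
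$$\mathcal L^\kappa(\mu)=\tfrac12\varphi\ln\big(\kappa+|1-\mathsf jd|^2\big),\qquad \mathcal L=\inf_{\kappa>0}\mathcal L^\kappa .$$
Each $\mathcal L^\kappa$ is continuous in $(g,\mu)$ by polynomial approximation, so $\mathcal L$ is upper semicontinuous.

The Brown measure of $\mathsf j$ is uniform on the ellipse with semiaxes $g(1\pm\gamma)$, or semicircular if $\gamma=1$ [12]. Its logarithmic potential at $1$ is $-\ln\chi_*+\gamma g^2\chi_*^2/2$ for $g<g_c$, and $\ln g-\frac12+\frac1{2s}$ for $g\ge g_c$. In both cases, $\mathcal L(\delta_0)=-\Lambda(\tau_*)$.

Write $A(x)=I-J\operatorname{diag}(d_i)$. For each $\kappa>0$,
$$\sup_x\Big|\frac1{2N}\ln\det(\kappa+A^{\mathsf T}A)-\mathcal L^\kappa(\mu_x)\Big|\to0\quad\text{in probability}. \tag{B1}$$
Indeed, independent Wigner matrices and bounded deterministic diagonal matrices are asymptotically free [13, Sec. 5.4]. This gives convergence of the mean, uniformly in $(d_i)\in[0,1]^N$ by compactness. The normalized log-determinant is $(\kappa N)^{-1/2}$-Lipschitz in the Frobenius norm of $A$, so it concentrates at speed $N^2$. A union bound over a grid of mesh $1/N$ in $[0,1]^N$ proves Eq. (B1).

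### 2. The weight near a slow state

Work on $\Omega$, and suppose $|F(x_0)|\le T\sqrt N$ with $T\le1$. Let $A=A(x_0)$ and $\xi\sim\mathcal N(0,T(\kappa+A^{\mathsf T}A)^{-1})$. Then
$$F(x_0+\xi)=F(x_0)-A\xi+Jr,\qquad |r_i|\le\xi_i^2/2 .$$
By Markov's inequality, with probability at least $\frac12$ both $\kappa|\xi|^2+|A\xi|^2\le4NT$ and $|r|^2\le3NT^2/\kappa^2$. On this event $|F|^2-|A\xi|^2\le C_\kappa T^{3/2}N$. Comparing the Boltzmann weight with the density of $\xi$ gives
$$Z_T\big(|x-x_0|^2\le4NT/\kappa\big)\ge\tfrac12\det(\kappa+A^{\mathsf T}A)^{-1/2}e^{-C_\kappa\sqrt T N}. \tag{B2}$$
Taking $x_0=0$ proves $f_0\ge\Lambda(\tau_*)$.

Now let $\mu$ be slow with $q>0$, and let $U$ be a closed neighborhood of it. For small $T$, Eqs. (B1), (B2) and (A1) give
$$\sup_U\Psi_T\ge-\sup_U\mathcal L^\kappa-C_\kappa\sqrt T .$$
Let $T\to0$, shrink $U$, and let $\kappa\to0$. We obtain $\Psi_0+\mathcal L\ge0$.

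### 3. Negative correlations

Realize $\mathsf s_i=\ell_i+\ell_i^*$ on Fock space [14]. For $f\in L^\infty(\mu)$ we have $\ell_i^*f\ell_j=\delta_{ij}\mu[f]$, and the vacuum state vanishes on words that begin with $f\ell_i$ or end with $\ell_i^*f$.

Put $\ell=c_+\ell_1+ic_-\ell_2$ and $\ell'=c_+\ell_1-ic_-\ell_2$. Then $\mathsf j=g(\ell+\ell'^*)$ and $\ell'^*f\ell=\gamma\mu[f]$. Equation (6) gives the factorization
$$1-\mathsf jd=(1-g\ell'^*h)(1-g\ell h)(1+ad).$$
Since $\|h\ell\|^2=\|h\ell'\|^2=\mu[h^2]$, stability makes each factor invertible. Expanding the inverses gives
$$\varphi\big((1-\mathsf jd)^{-1}\big)=\mu[(1+ad)^{-1}]=1-a\mu[h].$$
Hence $g\,\partial_g\mathcal L=a\mu[h]=a^2/(|\gamma|g^2)$. If $\mu$ is stable at all gains up to $g$, integration gives
$$\mathcal L=\mu[\ln(1+ad)]-\frac{a^2}{2|\gamma|g^2}.$$
Here we used that the right side is stationary in $a$ by Eq. (6).

Combine this formula with Eq. (A3) and with the Cauchy–Schwarz inequality
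$$\frac{m^2}{1+\gamma}+\frac{a^2}{|\gamma|}\ge(m+a)^2 .$$
With $V=[(m+a)^2+v]/g^2$, we find $\Psi_0+\mathcal L\le\frac12(\ln V+1-V)\le0$. Equality requires that $x+ay$ be centered Gaussian, that $m+a=mg_c$, and that $V=1$. This proves (i).

If $g\le g_c$ and $q>0$, then Eq. (6) gives $a(1+a)<|\gamma|g_c^2$, so $a<|\gamma|g_c$. Consequently
$$g^2\mu[h^2]\le\frac a{|\gamma|(1+a)}<1 .$$
Since $m>1$, part (ii) follows from (i). ∎

## Appendix C: Second moment

### 1. The trial profile

Write $\mu=\mu_\sigma$, $\delta=\sigma^2M^2$ and $k=m+a_\sigma$. Regard
$$Y=y/\sqrt q,\qquad W=(x-my)/\sqrt q$$
as odd functions of $z$. The excluded Gaussian tail is smaller than every power of $\sigma$. Expanding Eq. (7) gives
$$q=\sigma^2+O(\sigma^4),\quad m=1+\sigma^2+O(\sigma^4),\quad v=\tfrac23\sigma^4+O(\sigma^6),\quad km=s+O(\sigma^4),$$
$$Y'=1+O(\delta),\qquad W'=O(\delta),\qquad W=\tfrac13\sigma^2(z^3-3z)+O\big(\sigma^4(1+|z|^5)\big).$$
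Also $z=\sqrt\theta\,(kY+W)$, with $\theta=\mu[z^2]/(k^2+v)=k^{-2}+O(\sigma^4)$.

For $a=a_\sigma$, Eq. (A3) is an equality up to $O(\sigma^{10})$. Expanding it with $1+a_\sigma=s+O(q)$, $m-1=q+O(q^2)$ and $\mu[y^4]=3q^2+O(q^3)$ gives Eq. (8).

The hypothesis on $g$ will enter through
$$b:=g^{-2}-m^2s^{-2}\ge c\sigma^3 . \tag{C1}$$

### 2. Two replicas

Let $U_\varepsilon$ be the set of profiles carried by the support of $\mu$ and within distance $\varepsilon$ of $\mu$. For a pair of states with joint profile $\pi$, put $x^\pm=(x^1\pm x^2)/\sqrt2$ and $y^\pm=(y^1\pm y^2)/\sqrt2$.

The mean product of the two weights is a Gaussian density evaluated at $X=(x^+,x^-)$. Its covariance $\mathcal K$ has blocks
$$\mathcal K^{\alpha\beta}=\Sigma_{\alpha\beta}I+\frac{\gamma g^2}N\,y^\beta(y^\alpha)^{\mathsf T},\qquad\Sigma_{\alpha\beta}=T\delta_{\alpha\beta}+g^2\pi[y^\alpha y^\beta].$$
The perturbation has bounded rank, so $\det\mathcal K\ge c_T(\det\Sigma)^N$. In the exponent, use
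$$-\tfrac12X\cdot\mathcal K^{-1}X\le-\hat X\cdot X+\tfrac12\hat X\cdot\mathcal K\hat X,\qquad\hat x^\pm=(\mathcal K^{\pm\pm})^{-1}x^\pm .$$
The right side is the sum of the two one-replica exponents and the cross term
$$Ng^2\big(\pi[\hat x^+\hat x^-]\,\pi[y^+y^-]+\gamma\,\pi[\hat x^+y^-]\,\pi[\hat x^-y^+]\big).$$
This bound is continuous in $\pi$. By Sanov's theorem and compactness, as $\varepsilon\to0$ it suffices to consider $\pi$ of finite entropy with both marginals equal to $\mu$.

Let $\rho=\pi[Y(z_1)Y(z_2)]$. By symmetry we may assume $0\le\rho<1$. For a function $f$ of $z$, define
$$f_\pm=\frac{f(z_1)\pm f(z_2)}{\sqrt{2(1\pm\rho)}},\qquad n_\pm=\pi[W_\pm Y_\pm],\qquad p_\pm=\pi[W_\pm^2]-v .$$
Then $\pi[Y_\pm^2]=1$, $\pi[y^+y^-]=0$ and $\pi[x^-y^+]=-\pi[x^+y^-]$. The cross term is therefore at most $Ng^{-2}\pi[W_+Y_-]^2$. The one-replica terms, including the determinant, are given by Eq. (2) with $(q,m,v)$ replaced by
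$$\big(q(1\pm\rho),\ m+n_\pm,\ v+p_\pm-n_\pm^2\big).$$
The marginal constraints give
$$(n_+,p_+)=-\frac{1-\rho}{1+\rho}\,(n_-,p_-). \tag{C2}$$

Let $\nu_\rho$ be the law of a standard Gaussian pair with correlation $\rho$, and let $\tilde\nu_\rho$ be its conditioning on $\Box=[-M,M]^2$. Let $K$ be the relative entropy, with respect to $\tilde\nu_\rho$, of the law of $(z_1,z_2)$ under $\pi$. Writing out the densities gives
$$H(\pi)-2H(\mu)=-K+\tfrac12\ln(1-\rho^2)+\sum_\pm\theta\big(kn_\pm+\tfrac12p_\pm\big)+\ln\frac{\nu_\rho(\Box)}{\nu_0(\Box)} .$$
The last term is at most $\sigma^{10}\rho^2$, by the Hermite expansion of the even function $1_{|z|\le M}$.

Let $\Delta$ be the two-replica exponent minus $2\Psi_T(\mu)$, and put $\tau_\pm=\tau/(1\pm\rho)$. The terms $\ln(1-\rho^2)$ cancel, leaving
$$\begin{aligned}\Delta\le{}&-K+\sigma^{10}\rho^2+L(\tau_+)+L(\tau_-)-2L(\tau)\\&+\sum_\pm\big[\alpha(\tau_\pm)n_\pm-\beta(\tau_\pm)p_\pm\big]+Cn_-^2+C\pi[W_+Y_-]^2,\end{aligned} \tag{C3}$$
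where
$$L(t)=-\tfrac12\ln(g^2+t)-\frac{m^2}{2(s+t)}-\frac v{2(g^2+t)},$$
$$\alpha(t)=\theta k-\frac m{s+t},\qquad\beta(t)=\frac12\Big(\frac1{g^2+t}-\theta\Big).$$
The choice of $a_\sigma$ ensures that $\alpha(0)=O(\sigma^4)$ and $\beta(0)=b/2+O(\sigma^4)$. We now show that $\Delta\le0$.

### 3. Comparison with a Gaussian pair

Since $Y'\ge\frac12$, we have $\pi[z_\pm^2]\le4$. Under $\nu_\rho$, the variables $z_\pm$ are independent standard Gaussians. Thus any $\Phi$ with $|\Phi|\le z_+^2+z_-^2$ satisfies
$$\ln\tilde\nu_\rho\big[e^{t(\Phi-\tilde\nu_\rho[\Phi])}\big]\le Ct^2\qquad\text{for }|t|\le\tfrac14 .$$
Use the entropy inequality with $t=\pm\sqrt K/4$ when $K\le1$, and the moment bound when $K>1$. This gives
$$|\pi[\Phi]-\tilde\nu_\rho[\Phi]|\le C\sqrt K. \tag{C4}$$

Let $f,f^\circ$ be odd and 1-Lipschitz, extended as constants beyond $\pm M$. Then $|f_\pm|\le|z_\pm|$, and likewise for $f^\circ$. The truncation error $\psi(\rho)=(\tilde\nu_\rho-\nu_\rho)[f_-f^\circ_-]$ obeys
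$$|\psi(\rho)-\psi(0)|\le\sigma^{10}\rho .$$
For $\rho\ge\frac12$ this follows from Cauchy–Schwarz and the tail bound. For $\rho\le\frac12$, differentiate in $\rho$ first; the derivative of the Gaussian log-density has bounded moments.

Mehler's formula, in orthonormal Hermite coefficients, and Eq. (C4) now give
$$\pi[f_-f^\circ_-]-\mu[ff^\circ]=\sum_{j\ge3}\hat f_j\hat f^\circ_j\,(\rho+\dots+\rho^{j-1})+O\big(\sqrt K+\sigma^{10}\rho\big).$$
Apply this to $W$ and $Y$ after rescaling. We have $\sum_{j\ge3}j\hat W_j^2\le C\delta^2$, $\sum_{j\ge3}j\hat Y_j^2\le C\delta^2$ and $\hat W_3^2\ge c\sigma^4$. Therefore
$$|n_-|\le C\big(\delta\sqrt K+\rho\delta^2\big),\qquad c\rho\sigma^4-C\delta^2\sqrt K\le p_-\le C\delta^2\big(\rho+\sqrt K\big). \tag{C5}$$
Exchange symmetry gives $\tilde\nu_\rho[W_+Y_-]=0$, so Eq. (C4) also gives $|\pi[W_+Y_-]|\le C\delta\sqrt K$.

### 4. The sign of $\Delta$

Put $\omega=\tau/(1-\rho+\tau)$. By Eq. (C2),
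$$\sum_\pm\alpha(\tau_\pm)n_\pm=n_-\Big[\frac{2\rho}{1+\rho}\alpha(0)+O(\rho\omega)\Big], \tag{C6}$$
and the same identity holds for $\beta$ and $p$.

For the terms in $L$, let $\eta=t/2g^2$. Using $s\le2g^2$ and $(1+\eta)^2\ge1+2\eta$,
$$2L'+tL''=-\frac{g^2+t/2}{(g^2+t)^2}+\frac{m^2s}{(s+t)^3}+\frac{vg^2}{(g^2+t)^3}\le-\Big(b-\frac v{g^4}\Big)\frac{1+\eta}{(1+2\eta)^2}\le-\frac{cb}{1+t}.$$
Thus $\partial_r^2L(\tau/r)\le-cb\,\tau/[r^2(r+\tau)]$, and
$$L(\tau_+)+L(\tau_-)-2L(\tau)\le-cb\int_{1-\rho}^1\frac{(r-1+\rho)\,\tau}{r^2(r+\tau)}\,dr\le-cb\rho^2\omega . \tag{C7}$$
For the last step, restrict the integral to $r\le2(1-\rho)$.

Insert Eqs. (C5)–(C7) into Eq. (C3), and absorb the terms linear in $\sqrt K$ by Young's inequality. We obtain
$$\Delta\le-\tfrac12K-cb\rho^2(\omega+\sigma^4)+C\rho^2\delta^2(\omega+\delta^2).$$
By Eq. (C1), $b\ge c\sigma^3$, whereas $\delta^2=\sigma^4M^4$. Hence $\Delta\le0$ for small $\sigma$, uniformly in $T$ and $\pi$.

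### 5. From moments to typical couplings

We finish by combining the second moment with concentration, a device due to Frieze [15]. Sanov's theorem gives $\mathbb EZ_T(U_\varepsilon)\ge e^{N(\Psi_T(\mu)-o(1))}$. By the Paley–Zygmund inequality, $Z_T(U_\varepsilon)$ exceeds half its mean with probability at least $e^{-No_\varepsilon(1)}$, where $o_\varepsilon(1)\to0$ as $\varepsilon\to0$.

On the convex set $\Omega$, the function $\ln Z_T(U_\varepsilon)$ is $C\sqrt N/T$-Lipschitz in the standard Gaussian variables that generate $J$. A deviation of $Nt$ from its median therefore has probability at most $2e^{-cNT^2t^2}+e^{-N}$. It follows that $\ln Z_T(U_\varepsilon)\ge N(\Psi_T(\mu)-o_\varepsilon(1))$ with high probability. Letting $\varepsilon\to0$ proves Proposition 3. ∎

## Appendix D: The slope at the transition

Take any $\mu\in\mathcal G_0$, and let $g\downarrow g_*$.

### 1. The case $\gamma\ge0$

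Put $s=1+\varepsilon$ and $\lambda_0=3/(6+2\gamma)$. The choice $\sigma^2=\lambda_0\varepsilon(1-\varepsilon^{1/4})$ is admissible in Proposition 3, and $c_0\to1+\gamma/3$. Hence Eq. (5) gives
$$\tfrac12\ln u-\frac{u-1}{2s}-\frac{\gamma v}{2s}-D\ge\big(\tfrac12\lambda_0+o(1)\big)\varepsilon^2 . \tag{D1}$$
It follows that $u-1\asymp\varepsilon$ and $D=O(\varepsilon^2)$. By Eq. (1), $q=O(\varepsilon)$.

Let $\varsigma^2=\mu[x^2]$ and $\Phi=(x^2-y^2)/\varsigma^2$, so that $\mu[\Phi]=1-1/u$. Since $0\le x^2-y^2\le\min(x^2,Cx^4)$, under $\mathcal N(0,\varsigma^2)$ we have
$$\ln\mathbb Ee^{\pm\Phi/4}=\pm\varsigma^2/2+O(\varsigma^4).$$
The entropy inequality then gives $u-1=2q+O(\varepsilon^2)$.

By Pinsker's inequality, $x/\varsigma$ converges in law to a standard Gaussian $z$. Along a subsequence, $q/\varepsilon\to\lambda>0$ and $(m-1)/\varsigma^2\to t$. Then $(x-my)/\varsigma^3$ converges in law to $z^3/3-tz$. Fatou's lemma gives $\liminf v/q^2\ge\frac23$.

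Dividing Eq. (D1) by $\varepsilon^2$, we find
$$\lambda-(1+\gamma/3)\lambda^2\ge\lambda_0/2 .$$
This forces $\lambda=\lambda_0$. Since $\varepsilon\sim2(g/g_*-1)$, the claim follows.

### 2. The case $\gamma<0$

Put $g=g_c(1+\varepsilon)$. Proposition 2(ii), compactness and semicontinuity imply $q\to0$. Since $\Psi_0\ge\Lambda_0$, Eqs. (3) and (1) give $m-1=O(q)$ and $\mu[y^4]=O(q^2)$.

Compare Eq. (4) with Proposition 3 at $\sigma^2=\varepsilon-2\varepsilon^{3/2}$. As $s$ stays bounded away from $1$, this gives $q\ge(1-o(1))\varepsilon$. For the upper bound there are two possibilities.

Suppose first that $\mu$ is stable at all gains up to $g$. By Proposition 2(i), $x+ay$ is Gaussian, which gives $m=1+q+O(q^2)$. The same proposition gives $m\le1+\varepsilon$.

Otherwise $g'^2\mu[h^2]=1$ at some gain $g'\le g$, with $a$ and $h$ evaluated at $g'$. From $(1+a)h=1-y^2/(1+ad)$ we get
$$g'=1+a+q+O(q^2),\qquad a=|\gamma|\,\frac{\mu[h]}{\mu[h^2]}=|\gamma|g'+O(q^2).$$
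Thus $g'/g_c=1+q+O(q^2)$.

In either case $q\le(1+o(1))\varepsilon$. This completes the proof of Theorem 1. ∎
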